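# Flat Conformal Prediction: Conditional Coverage Faster Than Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Prediction intervals can be made valid conditional on a model's prediction, but decisions call for validity conditional on the context. When the law of the outcome is determined by its conditional mean, one hopes that the first property delivers the second. For the usual intervals, the gap can be proportional to the model's error $\delta$, so it inherits the curse of dimensionality. We introduce *Flat Conformal Prediction*, which learns intervals whose two endpoint errors cancel. It is self-calibrating in finite samples for every distribution. When the conditional laws form an unknown smooth, stochastically ordered family, its context-conditional coverage error is $O(\delta^2+n^{-2/5})$. This rate is minimax optimal. More generally, a fixed number of intervals achieves any prescribed power of $\delta$ for sufficiently smooth families, so a slowly converging model can yield conditional coverage at a dimension-free rate. For exponential families, a single additional calibration identity gives a quadratic bound with no sampling term.

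## 1 Introduction

Conformal prediction (CP) turns any model into prediction sets with finite-sample coverage (Vovk et al., 2005; Lei et al., 2018). This coverage is an average over contexts, whereas each decision is made in one context. Useful sets cannot have context-conditional coverage without assumptions (Vovk, 2012; Lei and Wasserman, 2014; Barber et al., 2021). With assumptions, the standard route is to estimate conditional quantiles. The resulting guarantees are only as accurate as the estimates, which converge slowly in high dimension.

Van der Laan and Alaa (2024) propose conditioning on the prediction instead. Their Self-Calibrating CP (SC-CP) pairs a calibrated point prediction with an interval that is valid given that prediction. They argue, with experimental support, that this approaches context-conditional validity when the spread of the outcome is governed by its mean and the model estimates that mean well. They give no theorem for this claim, and the second requirement is costly. We show that centered intervals can have conditional coverage error proportional to the model's root mean squared error $\delta$. The curse of dimensionality then returns through the model.

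We show that conditional coverage can be learned faster than the regression function. An interval has two endpoints, and the coverage level constrains only one of them. The other can be used to make coverage insensitive to model error. We learn this choice from calibration data, without knowing the noise distribution or $\delta$. The coverage error becomes proportional to the *squared* error of the model, plus a one-dimensional sampling term, and we prove that neither term can be improved. Sets with more endpoints give higher powers of $\delta$. The finite-sample guarantees of self-calibration are retained throughout.

## 2 Problem setup

### 2.1 Notation

Let $(X,Y)\sim P$ have context $X\in\mathcal X\subset\mathbb R^d$ and outcome $Y\in\mathbb R$. Write $P_x$ for the law of $Y$ given $X=x$, and $\mu(x)$ for its mean. We observe two calibration sets of size $n$, denoted $\mathcal C_n=\{(X_i,Y_i)\}_{i=1}^n$ and $\mathcal C_n'$. The test point is $(X_{n+1},Y_{n+1})$, and $\alpha\in(0,1)$ is the miscoverage level.

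The black-box model $f:\mathcal X\to[0,1]^r$ is trained on separate data and treated as fixed. The main case is $r=1$. We use $\|\cdot\|$ for the maximum norm on $\mathbb R^r$, and $\mathcal S_k$ for the class of unions of at most $k$ intervals.

### 2.2 Index models and a curse of dimensionality

With the calibration data held fixed, the *context-conditional coverage error* of a band $\widehat C$ is

$$
\operatorname{Err}(\widehat C):=\int\big|P_x(\widehat C(x))-(1-\alpha)\big|\,dP_X(x).
$$

This is the multicalibration error against all weight functions bounded by one. Every subgroup $G\subset\mathcal X$, whether specified in advance or not, has coverage within $\operatorname{Err}(\widehat C)/P_X(G)$ of $1-\alpha$. The error also counts overcoverage, so it cannot be removed by widening the band.

An *index model* is a map $m:\mathcal X\to[0,1]^r$ together with a family of laws $Q=(Q_t)_{t\in[0,1]^r}$. It is correct if $P_x=Q_{m(x)}$. The case $r=1$, with $m$ a monotone transformation of $\mu$, formalizes the idea that the mean determines the noise. It includes generalized regression models with fixed dispersion, transformation models, and distributional index models (Henzi et al., 2023). Location-scale models have $r=2$.

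Both $m$ and $Q$ are unknown, and we allow the index model to be wrong. For integers $s,k\ge1$, define

$$
\varepsilon_x:=\sup_{C\in\mathcal S_k}|P_x(C)-Q_{m(x)}(C)|,\qquad
\varepsilon:=\mathbb E\,\varepsilon_X,\qquad
\delta:=\big(\mathbb E\|f(X)-m(X)\|^s\big)^{1/s}.
$$

Learning $Q$ is an $r$-dimensional problem, but learning $m$ is a $d$-dimensional one. For a $\beta$-smooth regression function, the optimal $\delta$ from $n$ training points is of order $n^{-\beta/(2\beta+d)}$ (Stone, 1982).

### 2.3 A higher-order calibration objective

As in Venn prediction, we report a set of point predictions, one for each imputed test outcome. Let $V^*$ be the member corresponding to the true outcome. **Our objective** is to meet the two desiderata of van der Laan and Alaa (2024) together with a third.

> **(i) Perfect calibration:** $\mathbb E[Y_{n+1}\mid V^*]=V^*$.
>
> **(ii) Prediction-conditional validity:** $\mathbb P(Y_{n+1}\in\widehat C(X_{n+1})\mid V^*)\ge1-\alpha$.
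>
> **(iii) Context-conditional validity of order $s$:** $\mathbb E\operatorname{Err}(\widehat C)=O(\varepsilon+\delta^s)$, plus a sampling term that does not depend on $d$.

We drop the requirement that the interval be centered at the point prediction. Theorem 4.4 and Section 5 show that centering can rule out (iii) for $s=2$.

## 3 Flat Conformal Prediction

### 3.1 Preliminaries on flat sets

Fix $L\ge1$. Call a set $C$ *flat of order $s$ at $v$* if

$$
|Q_t(C)-(1-\alpha)|\le L\|t-v\|^s\qquad\text{for all }t\in[0,1]^r. \tag{1}
$$

An oracle who knew $Q$ could report a set that is flat at $f(x)$. Its coverage error would be at most $\varepsilon+L\delta^s$.

For $r=1$ and $s=2$, a flat interval is the acceptance region of a locally unbiased test of $t=v$ (Neyman and Pearson, 1936). If the model underestimates the index, the extra probability above the interval is offset by reduced probability below it.

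### 3.2 Learning flat sets

Flatness concerns the unobserved index, but it has an observable consequence. A set that is flat at $v$ also has nearly correct coverage among contexts with *neighboring predictions*. The converse holds if the neighborhood is wide compared with the local error of the model.

That local error is unknown and can vary across predictions. We therefore test coverage on successively smaller neighborhoods and keep the set that survives longest. This choice of scale follows the idea of Lepski (1990).

Let $h$ be the smallest power of two with $h\ge n^{-1/(2s+r)}$. We use the following terms.

- A *node* is a dyadic subcube $A$ of $[0,1]^r$ with side $\ell_A\ge h$. Boundaries are assigned so that the nodes form nested partitions.
- A *bin* is a node of side $h$.
- The *cells* of a node are its $M^r$ equal subcubes, where $M=8rs^2$.

For a cell $I$, let $\widehat P_I$ be the empirical law of the outcomes in $\mathcal C_n'$ with $f(X)\in I$. Set $\widehat P_I=0$ if there are none.

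> **Algorithm 1: Learning flat sets**
>
> **Require:** $\mathcal C_n'$, model $f$, parameters $\alpha,s,k,L$.
>
> 1. Say that $C$ *passes at node $A$* if $|\widehat P_I(C)-(1-\alpha)|\le4L\ell_A^s$ for every cell $I$ of $A$.
> 2. For each bin $B$, list its ancestors $[0,1]^r=A_0\supset A_1\supset\dots\supset A_J=B$.
> 3. Choose $C_B\in\mathcal S_k$ that passes at the longest initial segment of this list.
>
> **Ensure:** the sets $C_B$.

The tests depend only on which observed outcomes a set contains. We can therefore take $C_B=\bigcup_j[l_j,u_j]$ to be a nonempty union of at most $k$ compact intervals, chosen from a finite list with fixed tie-breaking.

### 3.3 Conformalizing flat sets

We next apply Venn calibration and Mondrian CP within each bin, using a score of the form introduced by Romano et al. (2019).

> **Algorithm 2: Flat Conformal Prediction**
>
> **Require:** $\mathcal C_n$, the sets $C_B$, context $x$.
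>
> 1. Let $B$ be the bin containing $f(x)$. Collect the $N$ points of $\mathcal C_n$ with $f(X_i)\in B$.
> 2. Define $S_B(y):=\min_j\max(l_j-y,\;y-u_j)$.
> 3. Let $\widehat\rho_B$ be the $\lceil(1-\alpha)(N+1)\rceil$-th smallest of their scores, or $\infty$ if that index exceeds $N$.
>
> **Ensure:** the multi-prediction $\big\{(y+\sum_{i:f(X_i)\in B}Y_i)/(N+1)\big\}$, with $y$ ranging over the outcome space, and the set $\widehat C(x):=\{y:S_B(y)\le\widehat\rho_B\}$.

The output lies in $\mathcal S_k$. For $k=1$, it is an ordinary, non-randomized interval.

### 3.4 A balanced variant for exponential families

In a natural exponential family, the derivative of the coverage of $C$ in the natural parameter is the covariance of $Y$ and $1\{Y\in C\}$. Flatness of order two then says that the point prediction remains calibrated among the covered outcomes. This identity can be enforced exactly.

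> **Algorithm 3: Balanced Conformal Prediction**
>
> **Require:** $\mathcal C_n$, any fixed countable binning of a real-valued model $f$, context $x$.
>
> 1. Draw $\xi\sim\mathrm{Unif}(0,1)$.
> 2. For each imputed $y$, form the multiset consisting of $y$ and the outcomes in the bin of $x$. Let $G_y$ be its distribution function and $V_y$ its mean.
> 3. Let $\tau_y$ be the smallest $\tau\in[0,\alpha]$ with $\int_\tau^{\tau+1-\alpha}\{G_y^{-1}(t)-V_y\}\,dt=0$.
> 4. Set $R_y:=G_y(y-)+\xi\{G_y(y)-G_y(y-)\}$.
>
> **Ensure:** the multi-prediction $\{V_y\}$ and the set $\widehat C(x):=\{y:\tau_y\le R_y\le\tau_y+1-\alpha\}$.

The integral in step 3 is continuous in $\tau$, nonpositive at $0$, and nonnegative at $\alpha$. Hence $\tau_y$ exists.

### 3.5 Computational considerations

Algorithm 1 is run once. For fixed $r,s,k$, each bin requires at most $O(n^{2k})$ candidate sets and $O(\log n)$ tests per candidate. Algorithm 2 computes one order statistic per bin, after which prediction is a table lookup. Algorithm 3 iterates over imputed outcomes, as SC-CP does.

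## 4 Theoretical guarantees

We first establish desiderata (i) and (ii), which require no index model. All proofs are in Appendix A.

**C1)** *Exchangeability:* given $\mathcal C_n'$, the points $\{(X_i,Y_i)\}_{i=1}^{n+1}$ are exchangeable, and $\mathbb E|Y_{n+1}|<\infty$.

**Theorem 4.1 (Self-calibration).** *Under C1, Algorithms 2 and 3 satisfy (i) and (ii). Their coverage guarantee also holds conditional on the bin of $X_{n+1}$. Algorithm 3 satisfies (ii) with equality, and*

$$
\mathbb E\big[Y_{n+1}\mid V^*,\;Y_{n+1}\in\widehat C(X_{n+1})\big]=V^*. \tag{2}
$$

Our main theorem establishes desideratum (iii).

**C2)** *Independent data:* the calibration and test points are i.i.d. from $P$.

**C3)** *Continuity:* the marginal law of $Y$ and every $Q_t$ are atomless.

**C4)** *Smooth family:* for each $C\in\mathcal S_k$ and $v\in[0,1]^r$, some polynomial $p$ of total degree less than $s$ satisfies $|Q_t(C)-p(t)|\le L\|t-v\|^s$ for all $t\in[0,1]^r$.

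**C5)** *Spread:* $m(X)$ has a density on $[0,1]^r$ with values in $[\lambda,1/\lambda]$, for some $\lambda>0$.

**C6)** *Flat sets exist:* for every $v$, some $C\in\mathcal S_k$ satisfies (1).

**Theorem 4.2 (Higher-order context-conditional validity).** *For every model $f$ and every index model $(Q,m)$ such that C2–C6 hold, Algorithm 2 satisfies*

$$
\mathbb E\operatorname{Err}(\widehat C)\le c\,\big\{\varepsilon+L\delta^s+Ln^{-s/(2s+r)}\big\},
$$

*where $c$ depends only on $r,s,k,\lambda$.*

The algorithm uses none of $Q,m,\delta,\varepsilon,\lambda$, so the bound can be minimized over index models. No smoothness in $x$ is assumed of either $f$ or $m$. Condition C6 holds automatically in the following cases.

**Proposition 4.3 (Existence of flat sets).** *Under C3 and C4, condition C6 holds if any one of the following holds.*

*(a) $r=k=1$, $s=2$, and $Q_t$ is stochastically increasing in $t$.*

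*(b) $r=1$, $s=2k$, and $Q_t(dy)\propto e^{\vartheta(t)y}\nu(dy)$, with each $\vartheta(t)$ interior to the natural parameter space.*

*(c) $k\ge s^r$, with no further condition on $Q$.*

Suppose that the index model is correct. Case (a) gives single intervals with

$$
\mathbb E\operatorname{Err}(\widehat C)=O(\delta^2+n^{-2/5}). \tag{3}
$$

A model with error $n^{-1/5}$ thus achieves the same rate as the true index. For $\beta$-smooth regression, this happens whenever $d\le3\beta$. A bound linear in $\delta$ would require $d\le\beta/2$.

Case (c) goes further. Suppose that $Q$ is smooth to every order and that $f$ converges uniformly at any polynomial rate. For each $\eta>0$, a fixed number of intervals then gives error $O(n^{-1/2+\eta})$, whatever the dimension of the context.

For $r=1$, only the ranking induced by the model matters. Suppose that a raw model $f_0(X)$ has continuous distribution function $F_0$, and that $\mu(X)$ has a $\Lambda$-Lipschitz distribution function $F_\mu$. Take $f=F_0\circ f_0$ and $m=F_\mu\circ\mu$, so that C5 holds with $\lambda=1$ and C4 refers to the rank scale. Then

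$$
\|f-m\|_{L^2}\le2\Lambda\inf_{\theta\text{ nondecreasing}}\|\theta\circ f_0-\mu\|_{L^2}.
$$

Indeed, among uniform variables, $f$ is the closest in $L^2$ to $F_\mu\circ\theta\circ f_0$, because the two are comonotone. The triangle inequality gives the claim. The term $\delta^2$ in (3) is therefore controlled by the excess mean squared error of the best isotonic calibration of $f_0$. Estimating $F_0$ from $n$ further contexts adds $O(1/n)$.

We now turn to optimality. Let $X$ be uniform on $[0,1]^2$, and let $f$ be its first coordinate. For $\delta\in[0,1/2]$, let $\mathcal M(\delta)$ consist of the scalar indices with $\sup|m-f|\le\delta$ that satisfy C5 with $\lambda=1/2$. A *procedure* is any rule, possibly randomized, that builds a band from $2n$ i.i.d. observations. Its error is evaluated with the random seed held fixed.

**Theorem 4.4 (Optimality).** *Let $P_x=Q_{m(x)}$.*

*(a) Let $Q_t=N(t,1)$ be known, and let $b\ge1$. Every procedure whose sets have at most $b$ boundary points has $\mathbb E\operatorname{Err}\ge c_{b,\alpha}\delta^b$ for some $m\in\mathcal M(\delta)$, where $c_{b,\alpha}>0$.*

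*(b) Let $\mathcal Q$ consist of the atomless, stochastically increasing families satisfying C4 with $(s,k,L)=(2,1,1)$. Over interval procedures,*

$$
\inf_{\widehat C}\ \sup_{Q\in\mathcal Q,\ m\in\mathcal M(\delta)}\mathbb E\operatorname{Err}(\widehat C)\asymp\delta^2+n^{-2/5},
$$

*with constants depending only on $\alpha$.*

*(c) Fix $Q$ satisfying C4 with $(s,k)=(2,1)$, and write $\dot Q_t(C)=\partial_tQ_t(C)$. Suppose that an interval procedure satisfies $\mathbb P\{|\dot Q_{f(X)}(\widehat C(X))|\ge\kappa\}\ge3/4$ for every $m\in\mathcal M(\delta)$, where $X$ is a test context. Then $\mathbb E\operatorname{Err}\ge\kappa\delta/50-L\delta^2$ for one such $m$.*

Part (a) says that each endpoint buys at most one power of $\delta$. Proposition 4.3(b) attains this exponent for unions of intervals in smooth exponential families. Taking $b=1$ shows that conditional quantiles cannot have coverage error of smaller order than $\delta$. Thus (3) cannot be obtained by controlling the two tails separately. Part (c) shows that an interval procedure must be approximately flat to improve on first order.

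Our last result concerns Algorithm 3. It needs no spread, continuity, or smoothness condition.

**C7)** *Exponential family:* $\mathbb E|Y|<\infty$ and $P_x(dy)\propto e^{\vartheta(x)y}\nu(dy)$, for an unknown function $\vartheta$ and an unknown measure $\nu$.

**Theorem 4.5 (Balance implies second-order validity).** *Assume C2 and C7. Let $X,X'$ be contexts that are conditionally i.i.d. given a common bin, with $X\sim P_X$. For every $n$, Algorithm 3 satisfies*

$$
\mathbb E\Big|\mathbb P\big(Y_{n+1}\in\widehat C(X_{n+1})\mid X_{n+1}\big)-(1-\alpha)\Big|
\le\mathbb E\big[\{\vartheta(X)-\vartheta(X')\}\{\mu(X)-\mu(X')\}\big].
$$

*Suppose also that the bins have width at most $w$, and that the family has variance at least $\sigma^2$ on an interval containing the range of $\vartheta$. Then the right side is at most $2\sigma^{-2}(\|f-\mu\|_{L^2}+w)^2$.*

Here coverage is averaged over the calibration data, as in the usual definition of context-conditional validity. The theorem covers Poisson, gamma, and compound Poisson outcomes with fixed dispersion, without knowledge of which family applies.

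**Limitations.** Flat intervals need not be the shortest. They are shortest in location models with a continuous, strictly unimodal density, but Section 5 gives a case where they are longer. For $k>1$, the sets have gaps, so $k=1$ is the case of most practical interest. Algorithm 1 requires a smoothness bound $L$, and its constants are not optimized. Algorithm 3 relies heavily on randomization in small bins and can include remote values of $y$. Restricting it to the range of the calibration outcomes adds at most $2/(n+1)$ to the bound in Theorem 4.5. As in SC-CP, $V^*$ is not observed.

### 4.1 Related work

Desiderata (i) and (ii), and the suggestion that they approximate context-conditional validity, are due to van der Laan and Alaa (2024). Theorem 4.1 uses the standard Venn and Mondrian arguments (Vovk et al., 2005; Vovk and Petej, 2014). Later work extends Venn calibration to general losses, predictive distributions, and unbounded outcomes (van der Laan and Alaa, 2025; Allen et al., 2025; Petej and Vovk, 2026; Gavrilopoulos and Ziegel, 2026).

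Context-conditional coverage is usually derived from consistent estimation of quantiles or distributions (Sesia and Candès, 2020; Chernozhukov et al., 2021). The general quantitative bounds that we know of are first order. They involve the total variation error of a fitted law (Plassier et al., 2025), the square root of an excess pinball loss (Kiyani et al., 2024), or localization in the context space (Conrad et al., 2026). Gibbs et al. (2025) instead restrict the class of weight functions.

The closest second-order result is due to Lei et al. (2018). With symmetric, homoscedastic noise, they show that regression error has a second-order effect on interval width. Centered intervals are automatically flat in that setting. Feldman et al. (2021) penalize dependence between interval length and coverage, which is a different kind of orthogonality.

Cancelling first-order nuisance error is the principle of Neyman orthogonality (Chernozhukov et al., 2018), and Mackey et al. (2018) study higher orders. Identity (2) is the classical side condition for unbiased tests in exponential families (Lehmann and Romano, 2005, Section 4.2). Our lower bounds treat $f$ as a black box of given accuracy, following Balakrishnan et al. (2023). To our knowledge, the adaptive construction of flat sets, the resulting coverage rates, and their optimality are new.

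## 5 Worked example: multiplicative noise

Let $Y$ be exponential with mean $\mu(X)$. Given $f(X)=v$, suppose that $\mu(X)$ is $0.9v$ in one subgroup and $1.1v$ in another, equally likely subgroup. The model is perfectly calibrated, and the mean determines the law of the outcome.

When $\mu=\rho v$, the interval $[a_1v,a_2v]$ has coverage $e^{-a_1/\rho}-e^{-a_2/\rho}$. The slope of this coverage at $\rho=1$ is $a_1e^{-a_1}-a_2e^{-a_2}$. The table evaluates these formulas for three intervals with 90% coverage at $\rho=1$.

| Interval | $[a_1,a_2]$ | Slope | Miscoverage, $\rho=0.9$ | Miscoverage, $\rho=1.1$ |
|---|---|---|---|---|
| Centered, truncated at zero | $[0,\ 2.303]$ | $-0.230$ | 7.74% | 12.33% |
| Equal-tailed | $[0.0513,\ 2.996]$ | $-0.101$ | 9.12% | 11.12% |
| Flat | $[0.0838,\ 3.932]$ | $0$ | 10.16% | 10.14% |

All three intervals have nearly exact prediction-conditional coverage. The centered interval, which is the shape used by SC-CP, leaves a first-order disparity between the subgroups. So does the equal-tailed interval. The flat interval removes it without using the subgroup label, at the cost of greater length.

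## 6 Extensions

The proof of Theorem 4.5 uses only that log-likelihood ratios are affine in $Y$. The same argument applies to a known vector of sufficient statistics, provided the prediction set is balanced for each of them. Several questions remain open. One is the optimal trade-off between set length and the order of validity. Another is whether the fixed bins can be replaced by the outcome-adaptive blocks of Venn-Abers calibration at the same rate.

## A Proofs

### Proof of Theorem 4.1

Condition on $\mathcal C_n'$, the bin of $X_{n+1}$, the indices in $\{1,\dots,n+1\}$ belonging to that bin, and the multiset of their outcomes. By C1, $Y_{n+1}$ is uniform on this multiset. Its conditional mean is $V^*$, which is determined by the conditioning.

Algorithm 2 covers $Y_{n+1}$ exactly when its score is at most the $\lceil(1-\alpha)(N+1)\rceil$-th smallest of all $N+1$ scores. This has conditional probability at least $1-\alpha$.

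For Algorithm 3, the conditioning determines $G=G_{Y_{n+1}}$ and $\tau=\tau_{Y_{n+1}}$. The rank $R=R_{Y_{n+1}}$ is uniform on $(0,1)$, and $Y_{n+1}=G^{-1}(R)$ almost surely. Hence coverage has conditional probability $1-\alpha$. The conditional expectation of $Y_{n+1}1\{Y_{n+1}\in\widehat C(X_{n+1})\}$ is

$$
\int_\tau^{\tau+1-\alpha}G^{-1}(t)\,dt=(1-\alpha)V^*.
$$

All claims follow by the tower property. ∎

### Proof of Theorem 4.2

Constants in $\lesssim$ depend only on $r,s,k,\lambda$. We abbreviate $f(X),m(X)$ to $f,m$. Let $\mathbb E_I$ denote expectation over a fresh context given $f\in I$, and let $P_I$ be the corresponding law of $Y$. Define

$$
\zeta(x):=\varepsilon_x/L+\|m(x)-f(x)\|^s,\qquad D:=\mathbb E\,\zeta(X)=\varepsilon/L+\delta^s,
$$

$$
\chi(A):=\mathbb E\big[\zeta(X)\big(1\{f\in A\}+1\{m\in A\}\big)\big].
$$

Over any disjoint collection of nodes, $\chi$ sums to at most $2D$.

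We use the Markov brothers' inequality: on an interval of length $\ell$, a polynomial of degree at most $s$ satisfies $\sup|p'|\le2s^2\sup|p|/\ell$. Let $p$ have total degree less than $s$, let $A$ be a cube of side $\ell$, and put $W=\sup_A|p|$. Iterating this inequality and expanding $p$ at $u\in A$ gives

$$
|p(t)-p(u)|\le KW\sum_{i=1}^{s-1}\big(\|t-u\|/\ell\big)^i\qquad\text{for all }t\in\mathbb R^r, \tag{4}
$$

with $K=K(r,s)\ge1$. Set

$$
\gamma:=\min\Big\{\frac1{3M},\frac1{4Ks}\Big\},\qquad \pi_0:=\frac{\lambda}{2(3M)^r}.
$$

**Step 1: Good nodes.** Call a node $A$ of side $\ell$ *regular* if $\chi(A)\le\pi_0\gamma^s\ell^{s+r}$. This property is not random.

Let $I$ be a cell of a regular node, and let $I'$ be the concentric cube of side $\ell/(3M)$. By C5, $\mathbb P(m\in I')\ge2\pi_0\ell^r$. On the event $\{m\in I',f\notin I\}$, we have $\zeta\ge(\ell/(3M))^s$. That event therefore has probability at most $\chi(A)(3M/\ell)^s\le\pi_0\ell^r$. Consequently,

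$$
\mathbb P(f\in I)\ge\pi_0\ell^r,\qquad \mathbb E_I\zeta\le(\gamma\ell)^s. \tag{5}
$$

By Minkowski's inequality, every $v\in A$ satisfies

$$
\mathbb E_I\|m-v\|^s\le(1+\gamma)^s\ell^s\le2\ell^s. \tag{6}
$$

Put $\eta_I:=\sup_{C\in\mathcal S_k}|\widehat P_I(C)-P_I(C)|$. Call $A$ *good* if it is regular and $\eta_I\le\ell^s$ for all its cells.

For $N$ observations, the Dvoretzky–Kiefer–Wolfowitz inequality gives $\mathbb P(\sup|\widehat F-F|>t)\le2e^{-2Nt^2}$ (Massart, 1990), and hence $\mathbb E\sup|\widehat F-F|^2\le1/N$. Given the cell count $N_I$, it follows that $\mathbb E[\eta_I^2\mid N_I]\le8k^2/(N_I+1)$. This also holds when $N_I=0$. Since $\mathbb E(N_I+1)^{-1}\le\{n\mathbb P(f\in I)\}^{-1}$, (5) and Chebyshev's inequality give

$$
\mathbb P(A\text{ is not good})\lesssim\frac1{n\ell^{2s+r}}\qquad\text{for regular }A. \tag{7}
$$

For $C\in\mathcal S_k$, write $c_C(t):=Q_t(C)-(1-\alpha)$. At every cell of a good node, simultaneously for all $C$,

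$$
\big|\widehat P_I(C)-(1-\alpha)-\mathbb E_Ic_C(m)\big|\le\eta_I+\mathbb E_I\varepsilon_X\le2L\ell^s. \tag{8}
$$

**Step 2: Flat sets pass.** Fix a bin $B$, a point $v\in B$, and a set $C_v$ that is flat at $v$. At any good node containing $B$, (1) and (6) give $|\mathbb E_Ic_{C_v}(m)|\le2L\ell^s$. By (8), $C_v$ passes at that node.

**Step 3: Sets that pass are nearly flat.** Suppose that $C$ passes at a good node $A$ of side $\ell$. By (8), $|\mathbb E_Ic_C(m)|\le6L\ell^s$ for each cell $I$.

Choose $v\in A$. By C4, there is a polynomial $p$ of degree less than $s$ with $|c_C(t)-p(t)|\le L\|t-v\|^s$. Then (6) gives

$$
|\mathbb E_Ip(m)|\le8L\ell^s.
$$

Let $W=\sup_A|p|$ be attained at $t^*$, in the closure of a cell $I$. On $\{f\in I\}$, the Markov brothers' inequality in each coordinate gives

$$
|p(f)-p(t^*)|\le r\cdot\frac{2s^2W}{\ell}\cdot\frac{\ell}{M}=\frac W4.
$$

By (4), (5), and Jensen's inequality,

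$$
\mathbb E_I|p(m)-p(f)|\le KWs\gamma\le W/4.
$$

Thus $W\le8L\ell^s+W/2$, so $W\le16L\ell^s$.

Now take any $x$ with $f(x)\in A$. Applying (4) and the approximation of $c_C$ by $p$ gives $|c_C(m(x))|\lesssim L\{\ell^s+\|m(x)-f(x)\|^s\}$. Adding $\varepsilon_x$, we obtain

$$
|P_x(C)-(1-\alpha)|\lesssim L\{\ell^s+\zeta(x)\}. \tag{9}
$$

**Step 4: Summing over scales.** We use a Calderón–Zygmund stopping argument. Let $\mathcal A$ be the collection of maximal nodes that are not good. These nodes are disjoint. For a bin $B$, there are three cases.

- All ancestors of $B$, including $B$, are good. By Step 2 and the selection rule, $C_B$ passes at $B$. So (9) holds with $\ell=h$.
- The first ancestor that is not good is $A_j\in\mathcal A$, with $j\ge1$. Then $C_v$ passes at $A_0,\dots,A_{j-1}$, so $C_B$ does too. So (9) holds with $\ell=2\ell_{A_j}$.
- The root is not good. Then (9) holds trivially with $\ell=1$.

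The band $C^{(1)}$ formed by the sets $C_B$ therefore satisfies

$$
\operatorname{Err}(C^{(1)})\lesssim L\Big\{D+h^s+\sum_{A\in\mathcal A}\mathbb P(f\in A)\,\ell_A^s\Big\}.
$$

If $f\in A$, then either $m$ is within $\ell_A$ of $A$, or $\zeta\ge\ell_A^s$. By C5,

$$
\mathbb P(f\in A)\,\ell_A^s\le3^r\lambda^{-1}\ell_A^{s+r}+\chi(A).
$$

If $A$ is not regular, the right side is $\lesssim\chi(A)$. By disjointness, these members of $\mathcal A$ contribute $\lesssim D$ in total.

For the regular members, apply (7) and sum over all regular nodes. At each scale, the probabilities $\mathbb P(f\in A)$ sum to at most one. The expected contribution is therefore

$$
\lesssim\sum_{\ell=h,2h,\dots,1}\frac1{n\ell^{s+r}}\lesssim\frac1{nh^{s+r}}\le h^s.
$$

Hence $\mathbb E\operatorname{Err}(C^{(1)})\lesssim L(D+h^s)$.

**Step 5: Conformalization.** Let $\widehat C_B$ be the output of Algorithm 2 on a bin $B$ of positive probability. The level sets of $S_B$ are finite, so $S_B(Y)$ is atomless by C3.

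Condition on $\mathcal C_n'$ and the count $N$, and put $j=\lceil(1-\alpha)(N+1)\rceil$. Then $P_B(\widehat C_B)$ has the $\mathrm{Beta}(j,N+1-j)$ law, or equals one if $j=N+1$. Its mean is within $1/(N+1)$ of $1-\alpha$, and its variance is at most $1/(N+1)$. Averaging over $N$ and applying Cauchy–Schwarz over the $h^{-r}$ bins gives

$$
\sum_B\mathbb P(f\in B)\,\mathbb E|P_B(\widehat C_B)-(1-\alpha)|\le2(nh^r)^{-1/2}\le2h^s.
$$

The sets $\widehat C_B$ and $C_B$ are nested, since both are sublevel sets of $S_B$. Therefore

$$
\begin{aligned}
\mathbb E_B|P_X(\widehat C_B)-P_X(C_B)|&=|P_B(\widehat C_B)-P_B(C_B)|\\
&\le|P_B(\widehat C_B)-(1-\alpha)|+\mathbb E_B|P_X(C_B)-(1-\alpha)|.
\end{aligned}
$$

It follows that $\mathbb E\operatorname{Err}(\widehat C)\le2\,\mathbb E\operatorname{Err}(C^{(1)})+2h^s$. Since $h<2n^{-1/(2s+r)}$, the theorem follows. ∎

### Proof of Proposition 4.3

**Reduction.** It suffices to show that any $s^r$ members of the family give mass $1-\alpha$ to a common set in $\mathcal S_k$.

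To see this, take cubes in $[0,1]^r$ that contain $v$ and have sides $\ell_j\to0$. Place a regular grid of $s^r$ points in each cube, and let $C_j$ be a common set for that grid. Let $p_j$ be the polynomial that approximates $Q_t(C_j)-(1-\alpha)$ at $v$, as in C4. Then $|p_j|\le L\ell_j^s$ on the grid.

A polynomial of degree less than $s$ is determined by its values on this grid. Norm equivalence and scaling give $|p_j|\lesssim L\ell_j^s$ on the cube. By (4), $p_j(t)\to0$ for every $t$.

Along a subsequence, the endpoints of $C_j$ converge in $[-\infty,\infty]$ and define a set $C\in\mathcal S_k$. Since each $Q_t$ is atomless, $Q_t(C_j)\to Q_t(C)$. Taking limits in C4 gives (1).

**(a)** Let $F_1\ge F_2$ be the two distribution functions, and put $H=(F_1+F_2)/2$. Set $H^{-1}(0)=-\infty$ and $H^{-1}(1)=\infty$. The functions $F_i\circ H^{-1}$ are nondecreasing, and their sum at $u$ is $2u$. They are therefore continuous.

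Their difference $\Delta=(F_1-F_2)\circ H^{-1}$ is nonnegative and vanishes at $0$ and $1$. Hence $\Delta(u+1-\alpha)-\Delta(u)$ is nonnegative at $u=0$ and nonpositive at $u=\alpha$. At a zero $u$, the interval from $H^{-1}(u)$ to $H^{-1}(u+1-\alpha)$ has equal masses under the two laws. These masses sum to $2(1-\alpha)$.

**(b)** Let $\vartheta_1<\dots<\vartheta_j$, with $j\le2k$, be the distinct natural parameters involved. Choose a larger parameter $\vartheta_{j+1}$, and let $q_1,\dots,q_{j+1}$ be the corresponding densities. Minimize $\int\phi q_{j+1}\,d\nu$ over $0\le\phi\le1$, subject to $\int\phi q_i\,d\nu=1-\alpha$ for $i\le j$.

The constant $\phi=1-\alpha$ is feasible. The $q_i$ are linearly independent, so the prescribed vector is interior to the set of attainable vectors. The generalized Neyman–Pearson lemma (Lehmann and Romano, 2005, Theorem 3.6.1) then gives a minimizer and multipliers $a_i$. Almost everywhere, the minimizer equals one where $q_{j+1}-\sum_{i\le j}a_iq_i$ is negative, and zero where it is positive.

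This function is a nonzero sum of at most $2k+1$ exponentials. It has at most $2k$ real zeros and is positive for large $y$. Since $\nu$ is atomless, the minimizer is almost everywhere the indicator of a union of at most $k$ intervals.

**(c)** Stromquist and Woodall (1985) prove the following. For any $N$ atomless probability measures on $[0,1]$ and any $w\in[0,1]$, some union of at most $N$ intervals has mass $w$ under each measure. Apply this with $N=s^r$ and $w=1-\alpha$, after identifying $[-\infty,\infty]$ with $[0,1]$. ∎

### Proof of Theorem 4.4

Write $g_C:=1_C-(1-\alpha)$.

**A sign-change bound.** Let $R$ be the standard normal law or the uniform law on $[0,1]$. There is $c_0=c_0(b,\alpha)>0$ such that every $C$ with at most $b$ boundary points satisfies

$$
\max_{0\le j\le b}\Big|\int g_C(y)\,y^j\,dR(y)\Big|\ge c_0. \tag{10}
$$

Up to null sets, $C$ is specified by $b$ ordered switching points in $[-\infty,\infty]$ and an initial state. The integrals are continuous on this compact parameter space, so it suffices to show that they never all vanish. Take a nonzero polynomial of degree at most $b$ with simple roots exactly at the sign changes of $g_C$. Its product with $g_C$ has constant sign and is nonzero almost everywhere. Its integral is therefore nonzero, which proves (10).

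**A hidden perturbation.** Divide the second coordinate into $32n$ equal strips. Give the strips independent labels $\omega$, each uniform on $\{0,1/b,\dots,1\}$. For $\delta'\le\delta$, set

$$
m(x)=f(x)+\omega(x)\tau(x),\qquad \tau(x):=\delta'f(x)\{1-f(x)\}.
$$

On each strip, the map from $f$ to $m$ is a bijection of $[0,1]$ with derivative in $[1/2,3/2]$. Hence $m\in\mathcal M(\delta)$.

With probability at least $15/16$, the strip of the test context contains no observation. This event is independent of $f(X)$. On it, $\omega(X)$ remains uniform given the data, the random seed, and $X$. A lower bound on the average over labels implies the same bound for some fixed $m$.

**(a)** Work on this event. Put $C=\widehat C(X)$ and $c(t)=Q_t(C)-(1-\alpha)$. For a standard normal $Z$ and the Hermite polynomials $H_j$,

$$
c^{(j)}(t)=\mathbb E[g_C(t+Z)H_j(Z)].
$$

By (10), $\max_{j\le b}|c^{(j)}(f)|\ge c_1>0$. Also $|c^{(b+1)}|\le\sqrt{(b+1)!}$.

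The degree-$b$ Taylor polynomial of $\omega\mapsto c(f+\omega\tau)$ thus has a coefficient of magnitude at least $c_1\tau^b/b!$. By norm equivalence, its mean absolute value over the $b+1$ labels is at least $c_2\tau^b$, with $c_2=c_2(b,\alpha)>0$. The Taylor remainder is at most $\tau^{b+1}$.

Take $\delta'=\min(1,c_2)\,\delta$, so that $\tau\le c_2/2$. The mean of $|c(m)|$ over labels is then at least $c_2\tau^b/2$. Averaging over $f(X)$ proves (a).

**(b)** The upper bound follows from Theorem 4.2 and Proposition 4.3(a). The Gaussian family belongs to $\mathcal Q$, so (a) gives the lower bound of order $\delta^2$. For the remaining term, take $m=f$ and use Assouad's method.

Put $J=\lceil n^{1/5}\rceil$ and $h=1/J$. Fix a smooth, nonzero function $0\le\psi\le1$ supported in $(0,1)$. Let

$$
\varphi_0=0,\qquad\varphi_1(y)=2y-1,\qquad\varphi_2(y)=6y^2-6y+1.
$$

For $\omega\in\{0,1,2\}^J$, define densities on $[0,1]$ by

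$$
q_t^\omega(y)=1+(t-\tfrac12)\varphi_1(y)+ah^2\sum_{j=0}^{J-1}\psi(t/h-j)\,\varphi_{\omega_j}(y).
$$

We have $\int_0^y\varphi_1=-y(1-y)$ and $|\int_0^y\varphi_2|\le y(1-y)$. For a sufficiently small constant $a\le1/8$, these densities are at least $1/4$, are stochastically increasing in $t$, and satisfy C4 with $L=1$.

Fix a block $j$ and all other coordinates of $\omega$. Changing $\omega_j$ from $0$ to $1$ or $2$ changes the law of the data by Kullback–Leibler divergence at most $2n\cdot4a^2h^5\le8a^2$. By Pinsker's inequality, each total variation distance is at most $1/4$. The three data laws therefore share a common component of mass at least $1/2$.

Take $t$ in block $j$ and any interval $C$, and put $z=ah^2\psi(t/h-j)\le1$. The three signed coverage errors are

$$
E_i=\int_0^1g_C+(t-\tfrac12)\int_0^1g_C\varphi_1+z\int_0^1g_C\varphi_i,\qquad i=0,1,2.
$$

Let $\Sigma=\sum_i|E_i|$. Then $z|\int g_C\varphi_i|\le\Sigma$ for $i=1,2$, and $z|\int g_C|\le3\Sigma/2$. The functions $1,\varphi_1,\varphi_2$ span the quadratics, so (10) gives $\Sigma\ge c_3z$ for some $c_3=c_3(\alpha)>0$.

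Integrate this inequality over the block and the common component of the data laws. Block $j$ contributes at least $c_3ah^3\int\psi/6$ to the error averaged over $\omega$. Summing over the $J$ blocks gives a bound of order $h^2\asymp n^{-2/5}$.

**(c)** Use the hidden perturbation with $b=1$ and $\delta'=\delta$. With probability at least $7/16$, the test strip is unobserved, $f(X)\in[1/8,7/8]$, and the slope has magnitude at least $\kappa$. This event is determined by the data, the seed, and $X$. On it, with $c$ defined as in (a), the mean error over the two labels is at least

$$
\tfrac12|c(f+\tau)-c(f)|\ge\tfrac12(\kappa\tau-L\tau^2),\qquad 7\delta/64\le\tau\le\delta.
$$

Since $\frac7{16}\cdot\frac12\cdot\frac7{64}>\frac1{50}$, the claim follows. ∎

### Proof of Theorem 4.5

Assume that the first bound is finite, since otherwise there is nothing to prove. Fix a bin $B$ of positive probability. For $x$ in this bin, define

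$$
g(y):=\mathbb P\{y\in\widehat C(x)\}-(1-\alpha),
$$

where the probability is over $\mathcal C_n$ and $\xi$. This function depends on $x$ only through $B$, and $|g|\le1$. By C2, the signed coverage error at $x$ is $\int g\,dP_x$. The conditional identities in the proof of Theorem 4.1 give

$$
\int g\,dP_B=0,\qquad\int y\,g(y)\,dP_B(y)=0. \tag{11}
$$

Under C7, each $P_x$ is equivalent to $P_B$. Put $\rho_x=dP_x/dP_B$ and $K_x=\mathrm{KL}(P_B\,\|\,P_x)$. By convexity of relative entropy and the symmetry of $X$ and $X'$,

$$
\mathbb E_BK_X\le\mathbb E_B\mathrm{KL}(P_{X'}\,\|\,P_X)
=\tfrac12\mathbb E_B\big[\{\vartheta(X)-\vartheta(X')\}\{\mu(X)-\mu(X')\}\big]. \tag{12}
$$

The function $\rho_x-1-\log\rho_x$ is nonnegative and has $P_B$-integral $K_x$. Hence

$$
T_x:=\int(\rho_x-1-\log\rho_x)\,g\,dP_B
$$

satisfies $|T_x|\le K_x$. By the first identity in (11),

$$
\int g\,dP_x=T_x+\int g\log\rho_x\,dP_B.
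$$

For any two contexts, $\log\rho_x-\log\rho_{x'}$ is affine in $y$. By (11), the last integral is therefore the same for almost every $x$ in the bin. The left side has mean zero over the bin, so

$$
\int g\,dP_x=T_x-\mathbb E_BT_X.
$$

Its mean absolute value is at most $2\,\mathbb E_BK_X$. Applying (12) and averaging over bins proves the first bound.

The derivative of the mean in the natural parameter is the variance. Under the additional assumptions, this gives $|\vartheta(X)-\vartheta(X')|\le\sigma^{-2}|\mu(X)-\mu(X')|$. The first bound is then at most $2\sigma^{-2}\,\mathbb E\operatorname{Var}\{\mu(X)\mid B\}$. Comparing $\mu(X)$ with a fixed point of its bin shows that this is at most $2\sigma^{-2}(\|f-\mu\|_{L^2}+w)^2$. ∎
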